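# SHARP LIMITS OF DIMENSION-FREE GENERALIZATION IN CONTROL-AFFINE MEAN-FIELD DIFFERENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean-field control theory of adversarial learning explains generalization by placing a solution of the sampled optimality equations near each stable population solution. This paper determines how far such a statement can be independent of the parameter dimension $r$. We consider unconstrained control-affine games with quadratic control costs, whose data have $k+1$ derivatives bounded in operator norm. In the worst case, a nearby exact solution requires $\Theta(r)$ samples if $k=1$, and $\Theta(\log r)$ samples if $k\ge2$. Approximate solutions exist in every dimension. At any fixed confidence, some control within $\mathcal O(N^{-1/2})$ of the population solution satisfies the $N$-sample equations up to a residual $\mathcal O(N^{-k})$. This is twice the exponent given by a Taylor expansion, and it is optimal: we construct games in which every control has residual $\Omega(N^{-k})$ on every sample. For analytic data the optimal residual is $e^{-\Theta(N)}$. The residual upper bounds also hold for bounded smooth estimating equations in a Hilbert space, near a stable nondegenerate root.

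## 1 INTRODUCTION

A deep residual network can be viewed as a controlled dynamical system, and its training as a mean-field optimal control problem (E et al., 2019). Anonymous (n.d.) extends this view to adversarial reinforcement learning, where optimal strategies satisfy a two-sided extremism principle (TSEP). Theorem 5.1 of that work, which we call the *sampling theorem*, concerns a stable solution of the population TSEP. It states that, with high probability, the sampled TSEP has a solution within $\mathcal O(N^{-1/2})$ of it. The bound is presented as having no explicit dependence on the parameter dimension. Its constants, however, come from E et al. (2019), who allow them to depend on the dimension.

We ask which part of the sampling theorem is really dimension-free. We treat control-affine games with quadratic control costs and no constraints. The horizon, the stability constant and the operator norms of $k+1$ derivatives are bounded by a constant. The results are as follows.

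(i) For every $k\ge1$ there is a stable game with at most $2^{6N}$ parameters whose sampled TSEP has no solution. Every control leaves a residual $\Omega(N^{-k})$.

(ii) For $k=1$, linearly many parameters already defeat the theorem. We give a stable game with $\mathcal O(N)$ parameters whose sampled TSEP always has exactly one solution. That solution has population duality gap at least $1/4$.

(iii) These dimensions are of the right order. The conclusion of the sampling theorem holds with dimension-free constants once $N\ge Cr$ for $k=1$, or $N\ge C\log(2r)$ for $k\ge2$.

(iv) Our main result is that the residual in (i) can always be attained, in any dimension, within $\mathcal O(N^{-1/2})$ of the population solution.

The table gives the worst-case orders at fixed confidence.

| Regularity | Samples needed for a nearby exact solution | Optimal dimension-free residual |
|---|---|---|
| $k=1$ | $\Theta(r)$ | $\Theta(N^{-1})$ |
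| $k\ge2$ | $\Theta(\log r)$ | $\Theta(N^{-k})$ |
| analytic | $\Theta(\log r)$ | $e^{-\Theta(N)}$ |

The closest earlier results concern critical points of empirical risks. Mei et al. (2018) match all empirical and population critical points of a strongly Morse risk when $N\gtrsim r\log N$. Foster et al. (2018) obtain dimension-free uniform convergence of gradients for structured losses, such as generalized linear models. In stochastic convex optimization, empirical risk minimization can fail in exponential dimension (Shalev-Shwartz et al., 2010) and in linear dimension (Feldman, 2016). Higher-order expansions have been used to approximate roots of estimating equations (von Mises, 1947; Giordano et al., 2019) and to reduce bias in high dimension (Koltchinskii, 2022; Chang and Kuchibhotla, 2026).

We know of no earlier result that identifies the residual $N^{-k}$. In our setting the empirical gradient need not converge uniformly, and the empirical Hessian can be singular on every sample. The usual arguments for locating a root therefore do not apply.

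## 2 PRELIMINARIES

Write $\theta=(\theta_z,\theta_d)\in\mathbb R^r$, where $\theta_z$ minimizes and $\theta_d$ maximizes, and put $S\theta=(\theta_z,-\theta_d)$. The state dimension is arbitrary. For data $X=(x_0,y)\sim\mu$, the objective, assumed finite, is

$$J(\theta)=\mathbb E\Big[\Phi(x(t_f),y)+\int_0^{t_f}L(x(t),\theta(t))\,dt\Big].$$

We take

$$f(x,\theta)=f_0(x)+f_1(x)\theta,\qquad L(x,\theta)=L_0(x)+\tfrac12\langle S\theta,\theta\rangle. \tag{1}$$

With $H=-L+\psi^Tf$, the state and co-state solve

$$\dot x=f(x,\theta),\quad x(0)=x_0,\qquad \dot\psi=-\nabla_xH,\quad \psi(t_f)=-\nabla_x\Phi(x(t_f),y). \tag{2}$$

Let $G(\theta;X)(t)=\nabla_\theta H(x(t),\theta(t),\psi(t))$. For independent $X_1,\dots,X_N\sim\mu$, set

$$F(\theta)=\mathbb E\,G(\theta;X),\qquad F_N(\theta)=\frac1N\sum_{i=1}^NG(\theta;X_i).$$

The Hamiltonian is strongly concave in $\theta_z$ and strongly convex in $\theta_d$. Hence the population and sampled TSEP are equivalent to $F=0$ and $F_N=0$. We call $\|F_N(\theta)\|_{L^\infty}$ the *residual* of $\theta$.

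**Definition 2.1** *A game satisfies $(A_k)$ with constant $B\ge1$ if $1/B\le t_f\le B$ and there is a control $\theta^*$ with $F(\theta^*)=0$ and $\|\theta^*\|_{L^\infty}\le B$ such that*

- *$\|\theta-\theta'\|_{L^\infty}\le B\|F(\theta)-F(\theta')\|_{L^\infty}$ on the $L^\infty$-ball of radius $1/B$ around $\theta^*$;*
- *within distance $1/B$ of each trajectory driven by $\theta^*$, the maps $f_0,f_1,L_0,\Phi(\cdot,y)$ are $C^{k+1}$. Their derivatives of orders $1,\dots,k+1$, and $f_0,f_1$ themselves, have operator norm at most $B$ there.*

*It satisfies $(A_\omega)$ if, in place of the second condition, $f_0,f_1,\nabla L_0,\nabla_x\Phi$ extend holomorphically to the complex $1/B$-neighborhood of each such trajectory, with norm at most $B$.*

The first condition is the stability hypothesis of the sampling theorem. By Cauchy's estimates, $(A_\omega)$ implies each $(A_k)$ with a larger constant. **Throughout, $c,C>0$ depend only on $k$ and $B$.**

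Let $\mathcal H=H^1([0,t_f];\mathbb R^r)$, with norm $|h|^2=|h(0)|^2+\int|\dot h|^2dt$. Then $\|h\|_{L^\infty}\le C|h|$. Our upper bounds use the game only through the next lemma, proved in Appendix A.

**Lemma 2.1** *Under $(A_k)$ we have $\theta^*\in\mathcal H$. For some $\Lambda=\Lambda(k,B)\ge1$, the following hold on the $\mathcal H$-ball of radius $1/\Lambda$ around $\theta^*$.*

- *(H1) $G(\cdot;X)$ is a $C^k$ map into $\mathcal H$, with derivatives of orders $0,\dots,k$ bounded by $\Lambda$.*
- *(H2) $F(\theta^*)=0$, each $DF(\theta)$ is invertible, and $|\theta-\theta'|\le\Lambda|F(\theta)-F(\theta')|$.*
- *(H3) The map $K(\theta;X)=G(\theta;X)+S\theta$ satisfies $|K(\theta;X)-K(\theta';X)|\le\Lambda\|\theta-\theta'\|_{L^\infty}$.*

*Moreover, $|J(\theta)-J(\theta^*)|\le C|\theta-\theta^*|^2$ on this ball. Under $(A_\omega)$, the map $G(\cdot;X)$ extends holomorphically to the complex ball, with norm at most $\Lambda$.*

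## 3 LOWER BOUNDS FOR THE SAMPLED TSEP

Our examples have the simplest possible dynamics. An *integrator game* has

$$t_f=1,\quad x_0=0,\quad \dot x_z=\theta_z,\quad \dot x_d=\theta_d,\quad L_0=0,$$

and its mean terminal cost $\bar\Phi=\mathbb E\Phi(\cdot,y)$ satisfies

$$\nabla\bar\Phi(0)=0,\qquad \|\nabla^2\bar\Phi\|\le\tfrac12\ \text{ everywhere}. \tag{3}$$

Here $F(\theta)=-S\theta-\nabla\bar\Phi(\int\theta)$, so $F$ is globally stable with constant $2$. The objective is strongly convex-concave in $L^2$, with unique saddle point $\theta^*=0$. The duality gap of any $\theta$ is at least

$$J(\theta_z,0)-J(0,\theta_d)\ge\tfrac14\|\theta\|_{L^2}^2. \tag{4}$$

The sampling theorem also assumes that $f,L,\Phi$ are bounded. Cutting them off outside a ball of radius $2$ leaves $F$ and $F_N$ unchanged on the unit ball of $L^\infty$. The examples therefore exclude nearby solutions under that assumption too.

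### 3.1 Smooth games without a sampled solution

**Theorem 3.1** *Let $N\ge1$.*

*i) For every $k\ge1$ and $\eta\in(0,1)$, there is an integrator game with $r\le2^{6N}$ and $\|\nabla_x^2\Phi\|\le1+\eta$ that satisfies $(A_k)$ with $B=B(k)$. For every sample and every control $\theta$,*

$$\|F_N(\theta)\|_{L^\infty}\ge\|F_N(\theta)\|_{L^1}\ge c\,\eta N^{-k}.$$

*ii) There is an integrator game with $r\le2^{6N}$ and quadratic $\Phi$ that satisfies $(A_\omega)$ with an absolute constant. For every sample and every control, $\|F_N(\theta)\|_{L^1}\ge2^{-3N}$.*

The constant $1$ in the Hessian bound cannot be lowered. If $\|\nabla_x^2\Phi\|\le1-\eta$, the sampled TSEP of an integrator game is a fixed point equation for a contraction. Its solution has norm at most $\|F_N(0)\|_{L^\infty}/\eta$ in any dimension. The failure thus begins where the small-time contraction argument ends.

**Comparison with existing works.** Using exponentially many coordinates, so that one of them is degenerate on the sample, follows Shalev-Shwartz et al. (2010). Part ii) is a direct adaptation of that idea. Part i) identifies how large a force can be applied along this coordinate.

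**Proof sketch.** One block of variables records the sample histogram. Distinct histograms are at least $1/N$ apart, so a bump with $k+1$ bounded derivatives can recognize one and exert a force of order $N^{-k}$. We apply this force to a coordinate whose restoring force vanishes on that sample. See Appendix B.

### 3.2 A unique solution that overfits in linear dimension

**Theorem 3.2** *There are absolute constants $B,C$ with the following property. For every $N\ge1$, some integrator game with $r\le CN$ satisfies $(A_1)$ with constant $B$, and for every sample*

- *the sampled TSEP has exactly one solution $\theta^N$;*
- *$\|\theta^N-\theta^*\|_{L^2}\ge1$, and the population duality gap of $\theta^N$ is at least $1/4$.*

Thus stability of the population solution and uniqueness of the sampled solution do not together imply generalization.

**Comparison with existing works.** We borrow nearly orthogonal directions from Feldman (2016), the encoding of a sample in auxiliary variables from Schliserman et al. (2024), and the idea of a chain from Carmon et al. (2020). Those works study empirical minimizers or the iterates of algorithms. Here every nearby critical point must be excluded, including saddles.

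**Proof sketch.** Each histogram receives a subspace of dimension about $\log_2N$. A chain in the subspace of the observed histogram doubles a signal of size $1/N$ until it reaches size one. The difference of the two players' states acts as a Lagrange multiplier, and it vanishes by backward induction along the chain. Forward induction then determines the only critical point. See Appendix B.

## 4 SAMPLE SIZE FOR EXACT SOLUTIONS

**Theorem 4.1** *Assume one of the following:*

- *$(A_1)$ holds and $N\ge Cr$;*
- *$(A_2)$ holds and $N\ge C\log(2r)$.*

*Then for $1\le u\le cN$, with probability at least $1-e^{-u}$, there is a control $\theta^N$ with $F_N(\theta^N)=0$ and $\|\theta^N-\theta^*\|_{L^\infty}\le C\sqrt{u/N}$.*

Unused coordinates can be added to the games of Section 3. Both sample sizes are therefore optimal up to constants when $B$ is a sufficiently large constant. Smoothness beyond $(A_2)$ does not lower the threshold $\log r$.

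**Comparison with existing works.** This is the sampling theorem with its dependence on the dimension made explicit. The tools are standard, and we include the result to show that the examples are tight.

**Proof sketch.** We bound the sampling error on a small ball, using a net under $(A_1)$ and matrix concentration under $(A_2)$. Schauder's theorem then gives a root. See Appendix C.

## 5 DIMENSION-FREE GENERALIZATION BOUNDS

We now drop every relation between $N$ and $r$.

**Theorem 5.1** *i) Assume $(A_k)$ with $k\ge2$, and let $1\le u\le cN$. There is a sample-dependent control $\theta^N$ such that, with probability at least $1-e^{-u}$,*

$$\|\theta^N-\theta^*\|_{L^\infty}\le C\sqrt{\frac uN},\qquad |J(\theta^N)-J(\theta^*)|\le\frac{Cu}N,\qquad \|F_N(\theta^N)\|_{L^\infty}\le C\Big(\frac uN\Big)^k. \tag{5}$$

*ii) Assume $(A_1)$. There is a sample-dependent control $\theta^N$ with*

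$$\mathbb E\|\theta^N-\theta^*\|_{L^\infty}^2\le C/N,\qquad \mathbb E\|F_N(\theta^N)\|_{L^\infty}^2\le C/N^2.$$

At fixed confidence, the residual matches Theorem 3.1 up to a constant for every $k$. Like the sampling theorem, this is an existence statement, and the construction of $\theta^N$ uses $\mu$.

The bounds on the distance and the residual use only (H1) and (H2). They therefore hold, in the Hilbert norm, for any estimating equation with these two properties in a separable Hilbert space. This includes the first-order condition of a nonconvex risk with bounded derivatives near a nondegenerate critical point.

**Comparison with existing works.** The control $\theta^*$ itself typically has residual of order $N^{-1/2}$. A Taylor expansion in $F_N-F$, as in von Mises (1947) or Giordano et al. (2019), gains a factor $N^{-1/2}$ per derivative. Theorem 5.1 gains $N^{-1}$ per derivative and never inverts $DF_N$.

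**Proof sketch.** There are three steps.

1. We insert into the Newton map, with its Jacobian frozen at $DF(\theta^*)$, an operator $P$ that averages over resamplings of a few blocks of data. The resulting map is a contraction on functions of the sample, although the Newton map need not contract for any single sample.
2. We show that the $k$-th differences of the fixed point with respect to the data have order $(u/N)^k$.
3. We choose $P$ so that the error it introduces is controlled by these differences alone.

See Appendix D.

**Theorem 5.2** *Assume $(A_\omega)$. There is a sample-dependent control $\theta^N$ such that, for every $1\le u\le cN$, with probability at least $1-e^{-u}$ the first two bounds in equation 5 hold and*

$$\|F_N(\theta^N)\|_{L^\infty}\le Ce^{-cN}.$$

By Theorem 3.1 ii), only the constants can be improved.

**Comparison with existing works.** The proof truncates the classical von Mises series. In any dimension, its terms can be controlled up to an order proportional to $N$.

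**Proof sketch.** The $m$-th term has size at most $(C(u+m)/N)^{m/2}$. We keep $cN$ terms and bound the residual by the Schwarz lemma. See Appendix E.

## 6 CONCLUSION

For stable control-affine games with quadratic control costs, a nearby exact solution of the sampled TSEP cannot be guaranteed independently of the dimension. What can be guaranteed is a nearby control with residual of order $N^{-k}$, or $e^{-cN}$ for analytic data, and these orders are optimal. We have not determined the best dependence on the confidence parameter in equation 5. We also do not know whether Theorem 3.2 holds with a single player, or whether an efficient algorithm attains the optimal residual.

## REFERENCES

Anonymous. Theoretical understanding of adversarial reinforcement learning via mean-field optimal control. Manuscript, n.d.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

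Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

W. E, J. Han, and Q. Li. A mean-field optimal control formulation of deep learning. *Research in the Mathematical Sciences*, 6, 2019.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*, 2016.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *NeurIPS*, 2018.

D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. In *NeurIPS*, 2018.

R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116, 2019.

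V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *Annals of Statistics*, 50, 2022.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$. *Studia Mathematica*, 50, 1974.

R. von Mises. On the asymptotic distribution of differentiable statistical functions. *Annals of Mathematical Statistics*, 18, 1947.

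## A APPENDIX

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for a random vector $Y$. Let $\bar Y$ be the average of $n$ independent centered vectors of norm at most $b$ in a Hilbert space. Hoeffding's inequality (Pinelis, 1994) gives

$$\mathbb P[|\bar Y|\ge t]\le2e^{-nt^2/(2b^2)},\qquad \|\bar Y\|_p\le Cb\sqrt{p/n}\quad(p\ge2). \tag{6}$$

Fix a smooth function of $|v|^2$, denoted $\beta(v)\in[0,1]$, that equals $1$ for $|v|\le1/4$ and $0$ for $|v|\ge1/3$. Its derivatives have dimension-free bounds. Put $\pi_\rho(v)=\beta(v/\rho)v$. Then $\pi_\rho(v)=v$ for $|v|\le\rho/4$, while $|\pi_\rho|\le\rho/3$ and $\|D^m\pi_\rho\|\le C_m\rho^{1-m}$ everywhere.

**Proof A.1 (Proof of Lemma 2.1)** Consider controls in an $L^\infty$-ball of radius $c$ around $\theta^*$. By Grönwall's inequality, their trajectories stay in the region of Definition 2.1 and their co-states are bounded. In that region the right sides and terminal value in equation 2 are $C^k$ in $(x,\theta,\psi)$, with bounded derivatives.

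The $m$-th derivative of $(x,\psi)$ with respect to the control solves linear equations with bounded coefficients, forward for $x$ and then backward for $\psi$. Their sources are products of derivatives already estimated. Induction and Grönwall's inequality show that $\theta\mapsto(x,\psi)$ is $C^k$ from $L^\infty$ to $L^\infty$, with derivatives bounded by $C$. Only operator norms enter these estimates.

Both $K=f_1(x)^T\psi$ and its time derivative

$$\dot K=(Df_1(x)f(x,\theta))^T\psi-f_1(x)^T\nabla_xH$$

are $C^k$ functions of $(x,\theta,\psi)$. So $K$ is $C^k$ from the $L^\infty$-ball into $\mathcal H$, with bounded derivatives. Since $\theta^*=S\,\mathbb EK(\theta^*;X)$, this proves $\theta^*\in\mathcal H$, (H1) and (H3).

By (H3) and stability,

$$|\theta-\theta'|\le|F(\theta)-F(\theta')|+C\|\theta-\theta'\|_{L^\infty}\le C|F(\theta)-F(\theta')|.$$

Thus $DF(\theta)$ is bounded below. By (H3) and the compactness of $\mathcal H\subset L^\infty$, it is a compact perturbation of $-S$. The Fredholm alternative gives (H2).

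The $L^2$-gradient of $J$ is $-F$, which is Lipschitz and vanishes at $\theta^*$. This gives the bound on $J$. Under $(A_\omega)$ the same estimates apply to complex controls, on which the solutions of equation 2 depend holomorphically. ∎

We record two consequences of (H1) and (H2).

First, $F^{-1}$ is defined and $\Lambda$-Lipschitz on the ball of radius $\rho_0=1/(3\Lambda^2)$ around $0$. Indeed, consider the ball of radius $1/(2\Lambda)$ around $\theta^*$. Its interior has open image, its closure has closed image, and $|F|>\rho_0$ on its boundary. The claim follows by connectedness.

Second, put $\Xi(\theta;X)=G(\theta;X)-F(\theta)-G(\theta^*;X)$. This map is centered, is $2\Lambda$-Lipschitz, and vanishes at $\theta^*$. Its sample average $\Xi_N$ satisfies

$$F_N(\theta)=F(\theta)+F_N(\theta^*)+\Xi_N(\theta). \tag{7}$$

## B APPENDIX

For an integrator game, define

$$U_N(x)=\tfrac12\langle Sx,x\rangle+\Phi_N(x),\qquad \Phi_N=\frac1N\sum_i\Phi(\cdot,y_i).$$

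We have $F_N(\theta)(t)=-S\theta(t)-\nabla\Phi_N(x)$ with $x=\int_0^1\theta$. Hence

$$\|F_N(\theta)\|_{L^1}\ge|\nabla U_N(x)|, \tag{8}$$

and the roots of $F_N$ are exactly the constant controls equal to a critical point of $U_N$.

Let $y$ be uniform on $\{1,\dots,M\}$, where $M\ge4N$. Let $e_y\in\mathbb R^M$ be the corresponding basis vector, and put $\bar e=\mathbb Ee_y$. Let $\Sigma$ be the set of possible values of the histogram $\hat\sigma=\frac1N\sum_ie_{y_i}$, so that $|\Sigma|\le2^{M+N}$. For $\sigma\in\Sigma$, put $a_\sigma=\sigma-\bar e$ and $\chi_\sigma(y)=\mathbf 1\{\sigma_y>0\}$. Then

$$\mathbb E\chi_\sigma(y)\le N/M,\qquad \chi_{\hat\sigma}(y_i)=1\ \text{ for all }i. \tag{9}$$

The points $a_\sigma$ are at least $\sqrt2/N$ apart, and $|a_\sigma|^2=|\sigma|^2-1/M\ge3/(4N)$. The functions $\beta(N(a-a_\sigma))$ therefore have disjoint supports, none of which contains $0$.

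**Proof B.1 (Proof of Theorem 3.1)** Take $M=4N$. The maximizer has one coordinate, which does not enter $\Phi$.

*i)* Let $x_z=(a,w)\in\mathbb R^M\times\mathbb R^\Sigma$. Let $\varepsilon=c\eta$, where $c$ is small in terms of $k$. Define

$$g(s)=\tfrac12s^2+\varepsilon N^{-k-1}(Ns-\arctan Ns),$$

$$\Phi=-\langle a,e_y-\bar e\rangle-\sum_\sigma\chi_\sigma(y)g(w_\sigma)-\varepsilon N^{-k-1}\sum_\sigma\beta(N(a-a_\sigma))\arctan(Nw_\sigma).$$

By disjointness of the supports, the last term has $m$-th derivative of norm at most $C\varepsilon N^{m-k-1}$ for $m\le k+1$. The derivatives of order at least two of the middle term are diagonal forms, whose norms equal their largest entries in absolute value. We have $g'(0)=0$, $|g''|\le1+C\varepsilon$, and $|g^{(m)}|\le C\varepsilon$ for $3\le m\le k+1$. This proves the derivative bounds in $(A_k)$ and the bound $\|\nabla_x^2\Phi\|\le1+\eta$.

By equation 9, $\|\nabla^2\bar\Phi\|\le\frac14+C\varepsilon\le\frac12$. Also $\nabla\bar\Phi(0)=0$, so equation 3 holds.

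Now fix a sample and a point $x$. If $|a-a_{\hat\sigma}|>1/(4N)$, then

$$|\nabla_aU_N|\ge|a-a_{\hat\sigma}|-C\varepsilon N^{-k}\ge\frac1{8N}.$$

Otherwise the bump indexed by $\hat\sigma$ equals $1$. With $s=w_{\hat\sigma}$, equation 9 gives

$$\partial_sU_N=s-g'(s)-\frac{\varepsilon N^{-k}}{1+N^2s^2}=-\varepsilon N^{-k}.$$

In both cases $|\nabla U_N|\ge\varepsilon N^{-k}$, and equation 8 applies.

*ii)* Let $x_z=w\in\mathbb R^\Sigma$ and

$$\Phi=-\tfrac12\sum_\sigma\chi_\sigma(y)w_\sigma^2-|\Sigma|^{-1/2}\sum_\sigma(\chi_\sigma(y)-\mathbb E\chi_\sigma)w_\sigma.$$

Equation 3 holds, and $|\nabla\Phi|\le|w|+1$ for complex $w$. At every point,

$$|\partial_{w_{\hat\sigma}}U_N|\ge\tfrac34|\Sigma|^{-1/2}\ge2^{-3N}.\qquad∎$$

**Proof B.2 (Proof of Theorem 3.2)** Let $M$ be a large absolute multiple of $N$, fixed in Step 3. Put $\ell=1+\lceil\log_2N\rceil$ and $\delta_j=2^{j-1}/N$, so that $1\le\delta_\ell<2$.

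*Step 1: subspaces.* For $d=CM$ there are $\ell$-dimensional subspaces $V_\sigma\subset\mathbb R^d$, $\sigma\in\Sigma$, such that

$$|\langle v,v'\rangle|\le\tfrac12|v||v'|\qquad(v\in V_\sigma,\ v'\in V_{\sigma'},\ \sigma\ne\sigma'). \tag{10}$$

To see this, take independent uniformly random isometries $\mathbb R^\ell\to\mathbb R^d$, and a $1/4$-net of the unit sphere of $\mathbb R^\ell$ with at most $9^\ell$ points. It suffices that the images of net points under distinct isometries have inner products at most $1/4$ in absolute value. By the spherical cap bound, this fails with probability at most $2|\Sigma|^281^\ell e^{-d/32}<1$.

Fix an orthonormal basis $v_{\sigma,1},\dots,v_{\sigma,\ell}$ of $V_\sigma$. For $\xi\in\mathbb R^d$, write $\xi_{\sigma,j}=\langle\xi,v_{\sigma,j}\rangle$, and let $\xi_\sigma^\perp$ be the component orthogonal to $V_\sigma$.

*Step 2: the game.* Each player has state in $\mathbb R^M\times\mathbb R^d$. Use the orthogonal coordinates

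$$(a,\xi)=\frac{x_z+x_d}{\sqrt2},\qquad (b,\zeta)=\frac{x_z-x_d}{\sqrt2},$$

in which $\frac12\langle Sx,x\rangle=\langle a,b\rangle+\langle\xi,\zeta\rangle$. Define

$$\Gamma_\sigma=\delta_1\,\beta\Big(\frac{a-a_\sigma}{\delta_1}\Big)\pi_{\delta_1}(\zeta_{\sigma,1}),\qquad \Omega_\sigma=\sum_{j<\ell}\delta_{j+1}\,\beta\Big(\frac{\xi_{\sigma,j}}{\delta_j}-1\Big)\beta\Big(\frac{4\xi^\perp_\sigma}{\delta_j}\Big)\pi_{\delta_j}(\zeta_{\sigma,j+1}),$$

$$\Phi=-\langle b,e_y-\bar e\rangle-\sum_\sigma\chi_\sigma(y)(\Gamma_\sigma+\Omega_\sigma).$$

Call $\sigma$ *active* at $\xi$ if $|\xi_{\sigma,j}-\delta_j|\le\delta_j/3$ and $|\xi^\perp_\sigma|\le\delta_j/12$ for some $j<\ell$. If $\sigma$ is not active, then $\Omega_\sigma$ vanishes near $\xi$. If it is active, then $\xi\ne0$ and $|\xi_\sigma^\perp|\le|\xi|/8$.

At most one index is active. Otherwise the projections $v,v'$ of $\xi/|\xi|$ onto two of the subspaces would have norms at least $7/8$ and satisfy $|v-v'|\le1/4$. But equation 10 gives $|v-v'|^2\ge|v||v'|\ge49/64$.

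*Step 3: regularity.* The $j$-th summand of $\Omega_\sigma$ has gradient at most $C\delta_j$ and Hessian at most $C$. Its factor $\beta(4\xi_\sigma^\perp/\delta_j)$ is locally constant unless $\delta_j/16\le|\xi_\sigma^\perp|\le\delta_j/12$, which holds for at most one $j$. The other summands depend locally on disjoint pairs of coordinates $(\xi_{\sigma,j},\zeta_{\sigma,j+1})$, so their Hessians form a block diagonal matrix. Hence the gradient and Hessian of $\Omega_\sigma$ are bounded by an absolute constant. The same holds for $\Gamma_\sigma$.

Near any point, at most one $\Gamma_\sigma$ and one $\Omega_\sigma$ are nonzero. This gives the derivative bounds in $(A_1)$. With equation 9, it also gives $\|\nabla^2\bar\Phi\|\le C_0N/M$, where $C_0$ is absolute. Fix $M=\max(4,\lceil2C_0\rceil)N$. All $\Gamma_\sigma$ and $\Omega_\sigma$ vanish near $0$, so equation 3 holds. The dimension is $r=2(M+d)\le CN$.

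*Step 4: the multipliers vanish.* Put $p_\sigma=\frac1N\sum_i\chi_\sigma(y_i)$, so that $p_{\hat\sigma}=1$ and

$$U_N=\langle a-a_{\hat\sigma},b\rangle+\langle\xi,\zeta\rangle-\sum_\sigma p_\sigma(\Gamma_\sigma+\Omega_\sigma).$$

Consider a critical point. The $b$-equation gives $a=a_{\hat\sigma}$. Near this value the only nonzero $\Gamma$ is $\Gamma_{\hat\sigma}$, and it does not depend on $a$. The $a$-equation then gives $b=0$.

Let $\sigma$ be the active index, or $\sigma=\hat\sigma$ if there is none. The $\xi$-equation is $\zeta=p_\sigma\nabla_\xi\Omega_\sigma$. Since $\Omega_\sigma$ does not involve $\xi_{\sigma,\ell}$, we get $\zeta_{\sigma,\ell}=0$. For $j<\ell$, the same equation makes $\zeta_{\sigma,j}$ a multiple of $\pi_{\delta_j}(\zeta_{\sigma,j+1})$. By backward induction all $\zeta_{\sigma,j}$ vanish. Thus $\nabla_\xi\Omega_\sigma=0$ and $\zeta=0$.

*Step 5: the remaining equation.* At $\zeta=0$ the $\zeta$-equation reads

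$$\xi=\delta_1v_{\hat\sigma,1}+p_\sigma\sum_{j<\ell}\delta_{j+1}\,\beta\Big(\frac{\xi_{\sigma,j}}{\delta_j}-1\Big)\beta\Big(\frac{4\xi^\perp_\sigma}{\delta_j}\Big)v_{\sigma,j+1}. \tag{11}$$

Suppose $\sigma\ne\hat\sigma$. By equation 10, $|\xi_{\sigma,1}|\le\delta_1/2$. Whenever $|\xi_{\sigma,j}|\le\delta_1/2$, the $j$-th summand in equation 11 vanishes, and so $|\xi_{\sigma,j+1}|\le\delta_1/2$. The bound therefore holds for all $j$, which contradicts the activity of $\sigma$.

Hence $\sigma=\hat\sigma$ and $\xi\in V_{\hat\sigma}$. Forward induction in equation 11 gives $\xi=\sum_j\delta_jv_{\hat\sigma,j}$. Conversely, this $\xi$, with $a=a_{\hat\sigma}$, $b=0$ and $\zeta=0$, satisfies all four equations. The unique critical point has norm at least $\delta_\ell\ge1$, and equation 4 gives the duality gap. ∎

## C APPENDIX

**Proof C.1 (Proof of Theorem 4.1)** Let $\mathcal B$ be the closed $\mathcal H$-ball of radius $\rho=C\sqrt{u/N}$ around $\theta^*$. By equation 6, $|F_N(\theta^*)|\le\rho/(2\Lambda)$ with probability at least $1-e^{-u}/2$. The condition $u\le cN$ makes $\rho$ as small as we need. We show below that

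$$\sup_{\mathcal B}|\Xi_N|\le\rho/(2\Lambda) \tag{12}$$

outside an event of probability $2e^{-c'N}\le e^{-u}/2$.

Given these two bounds, the map $\theta\mapsto F^{-1}(-F_N(\theta^*)-\Xi_N(\theta))$ sends $\mathcal B$ into itself. By (H3), $\Xi$ is $2\Lambda$-Lipschitz for the $L^\infty$ norm, in which $\mathcal B$ is precompact. So the map is continuous with precompact image. Schauder's theorem gives a fixed point, which is a root of $F_N$ by equation 7.

To prove equation 12, let $\Pi$ be piecewise linear interpolation on $\ell$ equal intervals. It is an orthogonal projection in $\mathcal H$ of rank $(\ell+1)r$, and $\|h-\Pi h\|_{L^\infty}\le\sqrt{t_f/\ell}\,|h|$. Take $\ell$ to be a large constant.

*Under $(A_1)$.* Covering a ball in the range of $\Pi$ shows that $\mathcal B$ has an $L^\infty$-net of mesh $\rho/(8\Lambda^2)$ and size $e^{Cr}$. At each net point $|\Xi|\le2\Lambda\rho$. By equation 6, $|\Xi_N|\le\rho/(4\Lambda)$ there, except with probability $2e^{-cN}$. A union bound and the Lipschitz property give equation 12 when $N\ge Cr$.

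*Under $(A_2)$.* Let $Y_i=D\Xi(\theta^*;X_i)$, with average $\bar Y$. Taylor's formula gives $|\Xi_N|\le\|\bar Y\|\rho+\Lambda\rho^2$ on $\mathcal B$. It thus suffices to show $\|\bar Y\|\le1/(4\Lambda)$. By (H3) and the choice of $\ell$, we have $\|\bar Y(\mathrm{Id}-\Pi)\|\le1/(8\Lambda)$.

For $p=\max(2,\log((\ell+1)r))$, the centered operators $Y_i\Pi$ have Schatten $p$-norm at most $2e\Lambda$. Independent centered operators $Z_i$ satisfy

$$\mathbb E\Big\|\sum_iZ_i\Big\|_{S_p}^2\le Cp\sum_i\mathbb E\|Z_i\|_{S_p}^2$$

by the type 2 inequality of Tomczak-Jaegermann (1974). Hence $\mathbb E\|\bar Y\Pi\|\le C\sqrt{\log(2r)/N}\le1/(16\Lambda)$. The bounded differences inequality gives $\|\bar Y\Pi\|\le1/(8\Lambda)$, except with probability $e^{-cN}$. ∎

## D APPENDIX

We first prepare the proof for $k\ge2$. Translate so that $\theta^*=0$, and put $A=DF(0)$. Define, on all of $\mathcal H$,

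$$\Psi(\theta;X)=\pi_\rho(\theta)-A^{-1}G(\pi_\rho(\theta);X).$$

Its mean $\bar\Psi$ satisfies $\bar\Psi(0)=0$ and $\|D\bar\Psi\|\le C\rho$. Fix a small constant $\rho$ so that $\|D\bar\Psi\|\le2^{-k-3}$. Let $\Lambda_1$ bound the derivatives of $\Psi$ of orders $0,\dots,k$. The sample average $\Psi_N$ satisfies

$$F_N(\theta)=A(\theta-\Psi_N(\theta))\qquad\text{for }|\theta|\le\rho/4. \tag{13}$$

*Blocks.* Let $\lambda$ and $C_1$ be large constants, chosen in Lemma D.2. Put $q=u+2$, $p=kq$ and $n=\lfloor N/(C_1p)\rfloor$. For $u\le cN$ we have $n\ge2k\lambda$ and $1/n\le Cu/N$. Split the sample into $n$ blocks whose sizes differ by at most one. Each block $b$ has size $|b|\ge C_1p/2$ and weight $\omega_b=|b|/N\le2/n$. Writing $\Psi_b$ for the average over block $b$, we have $\Psi_N=\sum_b\omega_b\Psi_b$.

*Smoothing.* Let $E_b$ integrate out block $b$, and put $\Delta_b=\mathrm{Id}-E_b$. For a set $I$ of blocks, let $E_I$ and $\Delta_I$ be the corresponding products. Define

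$$T_s^I=\prod_{b\notin I}(\mathrm{Id}-s\Delta_b),\qquad P_I=\sum_{j=1}^k(-1)^{j-1}\binom kj\Big(1-\frac{j\lambda}n\Big)^{|I|}T^I_{j\lambda/n},\qquad P=P_\emptyset.$$

For $0\le s\le1$, the operator $T_s^I$ is the average of $E_R$ over a random set $R$ that contains each $b\notin I$ independently with probability $s$. Hence $P_I$ has norm at most $2^k$ on $L^\nu$ for every $1\le\nu\le\infty$. Finally, put

$$V_I(g)=\sum_{b\notin I}\omega_b|\Delta_bg|,\qquad \kappa=2^k\sqrt{2/\lambda}.$$

The random vectors below may also depend on an independent copy of the sample.

The first lemma adapts two classical estimates: the Jackson inequality for an extrapolated smoothing operator (DeVore and Lorentz, 1993), and the reverse Poincaré inequality (Bakry et al., 2014).

**Lemma D.1** *For $2\le\nu\le\infty$ and every bounded random vector $g$,*

$$\|g-Pg\|_\nu\le\lambda^k\max_{|I|=k}\|\Delta_Ig\|_\nu.$$

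*For every set $I$ of blocks, $\|V_I(P_Ig)\|_\nu\le\kappa\|g\|_\nu$.*

**Proof D.1 (Proof of Lemma D.1)** The operator $\mathrm{Id}-P$ is a $k$-th finite difference of $s\mapsto T_s^\emptyset$. Since $(-\partial_s)^kT_s^\emptyset=k!\sum_{|I|=k}T_s^I\Delta_I$, we have

$$\mathrm{Id}-P=k!\sum_{|I|=k}\int_{[0,\lambda/n]^k}T^I_{s_1+\dots+s_k}\Delta_I\,ds_1\cdots ds_k.$$

The first claim follows from $k!\binom nk\le n^k$.

For $b\notin I$, conditioning on whether $b\in R$ gives

$$\Delta_bT_s^Ig=-s^{-1}\,\mathbb E_R\big[(\mathbf 1_{b\in R}-s)E_Rg\big],$$

where $\mathbb E_R$ averages over the random set. The variables $\mathbf 1_{b\in R}-s$ are orthogonal, with variance at most $s$. Bessel's and Jensen's inequalities give, pointwise,

$$\sum_{b\notin I}|\Delta_bT_s^Ig|^2\le s^{-1}T_s^I(|g|^2).$$

For $s\ge\lambda/n$, Cauchy–Schwarz and $\sum_b\omega_b^2\le2/n$ yield $V_I(T_s^Ig)^2\le(2/\lambda)T_s^I(|g|^2)$. Take $L^{\nu/2}$ norms and sum over the terms of $P_I$. ∎

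The next lemma says that the sampled Jacobian is small on smoothed vectors, even when its operator norm is large.

**Lemma D.2** *If $\lambda$ and $C_1$ are large enough, the following holds. Let $Z$ and $g$ be bounded random vectors with $V_I(Z)\le\kappa\Lambda_1$ almost surely. Then for $2\le\nu\le p$,*

$$\Big\|\sum_{b\notin I}\omega_bD\Psi_b(Z)P_Ig\Big\|_\nu\le\tfrac12\|g\|_\nu.$$

**Proof D.2 (Proof of Lemma D.2)** With $h=P_Ig$, write

$$\begin{aligned}D\Psi_b(Z)h={}&[D\Psi_b(Z)-D\Psi_b(E_bZ)]h+D\Psi_b(E_bZ)\Delta_bh\\&+[D\Psi_b-D\bar\Psi](E_bZ)E_bh+D\bar\Psi(E_bZ)E_bh.\end{aligned}$$

Multiply by $\omega_b$ and sum over $b\notin I$. The first sum is pointwise at most $\Lambda_1V_I(Z)|h|$, and the second is at most $\Lambda_1V_I(h)$.

Conditionally on everything outside block $b$, the third term is an average of $|b|$ independent centered vectors of norm at most $2\Lambda_1|E_bh|$. So equation 6 applies to it. For the fourth term, use $\|D\bar\Psi\|\le2^{-k-3}$.

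By Lemma D.1, the $L^\nu$ norm of the total is at most

$$\Big(2^k\kappa\Lambda_1^2+\kappa\Lambda_1+C2^k\Lambda_1C_1^{-1/2}+\tfrac18\Big)\|g\|_\nu.$$

Choose $\lambda$ and $C_1$ so that each summand is at most $1/8$. ∎

**Proof D.3 (Proof of Theorem 5.1 i))**

*Step 1: a fixed point.* The functions $w$ of the sample with $\|w\|_\infty\le\Lambda_1$ form a closed subset of $L^p$, and $w\mapsto\Psi_N(Pw)$ preserves it. For two such functions,

$$\Psi_N(Pw)-\Psi_N(Pw')=\int_0^1\sum_b\omega_bD\Psi_b(Z_t)P(w-w')\,dt,\qquad Z_t=P(tw+(1-t)w').$$

Lemma D.1 with $\nu=\infty$ gives $V_\emptyset(Z_t)\le\kappa\Lambda_1$. By Lemma D.2 the map is a $\frac12$-contraction in $L^p$. Let $w$ be its fixed point and put $\theta=Pw$. Using equation 6, we obtain

$$w=\Psi_N(\theta),\qquad \|\theta\|_p\le2^{k+1}\|\Psi_N(0)\|_p\le C\sqrt{u/N}. \tag{14}$$

*Step 2: a discrete chain rule.* Let $g^R$ denote $g$ with the blocks in $R$ replaced by their independent copies. Put $\mathsf d_bg=g^{\{b\}}-g$ and $\mathsf d_I=\prod_{b\in I}\mathsf d_b$. Integrating out the copies gives $\|\Delta_Ig\|_\nu\le\|\mathsf d_Ig\|_\nu$. Since $\mathsf d_bE_b=0$, we have $\mathsf d_b(\mathrm{Id}-s\Delta_b)=(1-s)\mathsf d_b$. Consequently

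$$\mathsf d_I\theta=P_I\mathsf d_Iw. \tag{15}$$

For $t\in[0,1]^I$, let $\theta_t$ be the multi-affine interpolation of the values $\theta^R$, $R\subset I$. If $b\notin I$, the replacements do not change $\Psi_b$. For $1\le|I|\le k$, the fundamental theorem of calculus and Faà di Bruno's formula then give

$$\mathsf d_I[\Psi_b(\theta)]=\int_{[0,1]^I}\sum_{\{I_1,\dots,I_j\}}D^j\Psi_b(\theta_t)[\partial_{I_1}\theta_t,\dots,\partial_{I_j}\theta_t]\,dt, \tag{16}$$

where the sum runs over the partitions of $I$. Here $\partial_I\theta_t=\mathsf d_I\theta$. Each $\partial_{I_l}\theta_t$ is a convex combination of random vectors distributed as $\mathsf d_{I_l}\theta$.

*Step 3: differences of the fixed point.* We prove by induction on $m$ that

$$\|\mathsf d_Iw\|_{p/m}\le Cn^{-m}\qquad\text{for }|I|=m,\quad 1\le m\le k. \tag{17}$$

By equation 15, this bound implies the same one for $\mathsf d_I\theta$, with an extra factor $2^k$. Fix $I$ with $|I|=m$, and split $\mathsf d_Iw=\sum_b\omega_b\mathsf d_I[\Psi_b(\theta)]$ into three parts.

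(a) *Blocks $b\notin I$ and the one-part partition.* By equations 15 and 16, these contribute

$$\int_{[0,1]^I}\sum_{b\notin I}\omega_bD\Psi_b(\theta_t)P_I\mathsf d_Iw\,dt.$$

For $R\subset I$ we have $V_I(\theta^R)=V_I(\theta)^R\le\kappa\Lambda_1$. By convexity $V_I(\theta_t)\le\kappa\Lambda_1$. Lemma D.2 bounds this part by $\frac12\|\mathsf d_Iw\|_{p/m}$.

(b) *Blocks $b\notin I$ and the other partitions.* Every part has fewer than $m$ elements. Hölder's inequality with exponents $p/|I_l|$ and the induction hypothesis bound each term in $L^{p/m}$ by $C\prod_ln^{-|I_l|}=Cn^{-m}$. The weights sum to at most one.

(c) *Blocks $b\in I$.* Here $\mathsf d_I[\Psi_b(\theta)]$ is a difference of two vectors distributed as $\mathsf d_{I\setminus\{b\}}[\Psi_b(\theta)]$. For $m=1$ these are bounded by $\Lambda_1$. For $m>1$, apply equation 16 to $I\setminus\{b\}$. Hölder's inequality and the induction hypothesis bound them by $Cn^{-(m-1)}$ in $L^{p/(m-1)}$, hence in $L^{p/m}$. There are $m$ such blocks, each of weight at most $2/n$, so they contribute at most $Cn^{-m}$.

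Altogether $\|\mathsf d_Iw\|_{p/m}\le\frac12\|\mathsf d_Iw\|_{p/m}+Cn^{-m}$. The left side is finite because $w$ is bounded. This proves equation 17.

*Step 4: the residual.* Lemma D.1 and equation 17 with $m=k$ give

$$\|\theta-\Psi_N(\theta)\|_q=\|Pw-w\|_q\le C\lambda^kn^{-k}\le C(u/N)^k.$$

A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Combining this with equation 14, with probability at least $1-2e^{-q}\ge1-e^{-u}$ we have

$$|\theta|\le C\sqrt{u/N}\le\rho/4,\qquad |\theta-\Psi_N(\theta)|\le C(u/N)^k.$$

Take $\theta^N=\theta$. Equation 13 and Lemma 2.1 give equation 5. ∎

**Proof D.4 (Proof of Theorem 5.1 ii))** We use the leave-two-out argument familiar from algorithmic stability (Feldman and Vondrák, 2018). Put

$$\theta^N=F^{-1}(-\pi_{\rho_0}(F_N(\theta^*))).$$

Then $\mathbb E|\theta^N-\theta^*|^2\le C/N$. By equations 6 and 7, the bounded vector $F_N(\theta^N)$ equals $\Xi_N(\theta^N)$ except with probability $2e^{-cN}$.

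Define $\theta^{(i)}$ and $\theta^{(ij)}$ like $\theta^N$, after deleting term $i$, or terms $i$ and $j$, from the sum $F_N(\theta^*)$. Each deletion moves the point by at most $C/N$. Set $g_i=\Xi(\theta^{(i)};X_i)$ and $g_{ij}=\Xi(\theta^{(ij)};X_i)$. Then

$$\Big|\Xi_N(\theta^N)-\frac1N\sum_ig_i\Big|\le\frac CN,\qquad \mathbb E|g_i|^2\le\frac CN.$$

Both $g_i$ and $g_{ij}$ have mean zero in $X_i$, and $g_{ij}$ does not depend on $X_j$. For $i\ne j$ this gives

$$\mathbb E\langle g_i,g_j\rangle=\mathbb E\langle g_i-g_{ij},\,g_j-g_{ji}\rangle\le C/N^2.$$

Summing over $i$ and $j$ proves $\mathbb E|F_N(\theta^N)|^2\le C/N^2$. ∎

## E APPENDIX

**Proof E.1 (Proof of Theorem 5.2)** Translate so that $\theta^*=0$, and work on the complex ball of Lemma 2.1. Let $h$ be a holomorphic map on this ball whose supremum norm is below a small constant. By Cauchy's estimates,

$$\theta\mapsto\theta-DF(0)^{-1}(F+h)(\theta)$$

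is a contraction of a smaller ball of constant radius. Its fixed point $\Theta(h)$ is a bounded holomorphic function of $h$, with $\Theta(0)=0$. Cauchy's estimates and polarization give

$$\Theta(h)=\sum_{m\ge1}\Theta_m(h,\dots,h),$$

where $\Theta_m$ is symmetric and $m$-linear, with $\|\Theta_m\|\le C^m$. By implicit differentiation, $\Theta_m$ is a finite sum of compositions of $DF(0)^{-1}$ with the derivatives at $0$ of $F$ and of its arguments.

Put $h_i=G(\cdot;X_i)-F$, let $\bar h=F_N-F$ be their average, and set $\vartheta_m=\Theta_m(\bar h,\dots,\bar h)$. These vectors are real. The vector $\Theta_m(h_{i_1},\dots,h_{i_m})$ has mean zero in any $X_i$ whose index occurs exactly once.

Let $p$ be even with $mp\le N$, and expand $\mathbb E\langle\vartheta_m,\vartheta_m\rangle^{p/2}$ over index sequences of length $mp$. A term vanishes unless every index in it occurs at least twice. The number of remaining sequences is at most

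$$\binom N{mp/2}(mp/2)^{mp}\le(eNmp/2)^{mp/2}.$$

Therefore $\|\vartheta_m\|_p\le(Cmp/N)^{m/2}$.

Let $m_0=\lfloor cN\rfloor$ and $1\le u\le cN$. For $m\le m_0$ take $p=2\lceil u/m\rceil$, so that $u+m\le mp\le2(u+m)\le N$. Markov's inequality gives $|\vartheta_m|\le e^m\|\vartheta_m\|_p$, except with probability $e^{-u-m}$. So with probability at least $1-e^{-u}$,

$$|\vartheta_m|\le\big(C(u+m)/N\big)^{m/2}\qquad\text{for all }m\le m_0.$$

For small $c$, this implies

$$\sum_{m\le m_0}3^m|\vartheta_m|\le C\sum_{m\ge1}2^{-m}\sqrt{(u+m)/N}\le C\sqrt{u/N}.$$

On this event the polynomial $Q(z)=\sum_{m\le m_0}z^m\vartheta_m$ stays in the ball for $|z|\le3$. The map

$$R(z)=F(Q(z))+z\bar h(Q(z))$$

is therefore holomorphic and bounded by $7\Lambda$ on that disc. Near $z=0$ we have $Q(z)=\Theta(z\bar h)+\mathcal O(z^{m_0+1})$, so $R$ vanishes to order at least $m_0+1$. The Schwarz lemma gives

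$$|F_N(Q(1))|=|R(1)|\le7\Lambda\,3^{-m_0-1}.$$

Take $\theta^N=Q(1)$, which does not depend on $u$, and apply Lemma 2.1. ∎
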